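\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\title{Contiguous Cake Cutting with Constraints:\\ A Short Proof of Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A cake can always be divided without envy so that every agent gets one interval. Goldberg, Hollender, and Suksompong proved that it is NP-hard to decide whether this remains possible once we prescribe the leftmost agent, the order of all agents, or the position of a cut. We give a simpler proof of their theorem, in which one induction determines the owner of every piece and the location of every cut. The proof applies to piecewise uniform valuations, with the number of agents part of the input. It covers exact envy-freeness as well as additive $\varepsilon$-envy-freeness for every $\varepsilon<1/25$, where the original proof covered $\varepsilon\le 1/100$.
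\end{abstract}

\section{Introduction}

In \emph{cake cutting}, agents with different preferences share a divisible resource, modeled as an interval. When the resource is a period of time or a strip of land, each share should be \emph{contiguous}. A contiguous allocation that is \emph{envy-free}, meaning that nobody prefers someone else's share to her own, always exists \citep{Stromquist80,Su99}.

This guarantee gives no control over who is served first or where the cuts fall. \citet{GoldbergHoSu20} showed that such control is computationally expensive. Their central hardness theorem (Theorem~4.1 in the arXiv version, whose numbering we use) says that it is NP-hard to decide whether a contiguous envy-free allocation exists with a given leftmost agent, a given order of the agents, or a given cut. This holds for piecewise uniform valuations, and even if a small constant amount of envy is tolerated.

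Encoding a formula in the positions of the cuts is the easier part of that result. The difficulty is to make one local constraint control the entire allocation, although each agent cares about only a few places on the cake. The original proof uses clause gadgets, variable gadgets, isolating intervals, and an initiation interval, each with its own family of agents. It traps cuts in the isolating intervals, bounds from below the number of cuts in each gadget, compares these bounds with the number of cuts available, and then identifies the owners of the pieces gadget by gadget. Our aim is to replace this analysis with a single argument.

\subsection{Our Contributions}

In Section~\ref{sec:hardness} we prove the theorem of \citet{GoldbergHoSu20} from scratch, including all six constraints listed in its original proof. The valuations are again piecewise uniform, and the tolerated envy may be any $\varepsilon<1/25$. The only outside result we use is the NP-hardness of satisfiability for formulas in conjunctive normal form \citep{Cook71}. Three changes make the proof short.
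\begin{itemize}
\item \emph{The agents who encode the formula also enforce the order.} The cake repeats one pattern, in which placing an agent forces the cut that places her left neighbor. One induction therefore fixes the order and confines each cut. No isolating agents and no separate cut bounds for gadgets are needed.
\item \emph{The pattern wraps around.} The leftmost agent forces the rightmost cut, so the base case is the same as the inductive step and needs no gadget.
\item \emph{Clauses work by the pigeonhole principle.} The $s$ agents of a clause compete in $s-1$ places, so one of them wins nowhere.
\end{itemize}

Several ideas come from the original proof. We also use one agent per occurrence of a literal, and an agent who does badly in her clause needs a cut in a block representing her literal. The idea of a chain of agents whose low values force further cuts is theirs as well. Finally, our Lemma~\ref{lem:poor} is a version of their Claim~1, that every agent gets positive value; we prove it by counting instead of by following a sequence of agents until it repeats.

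\subsection{Further Related Work}

For indivisible items on a line, \citet{KawaseRoSa24} proved that deciding whether there is a contiguous allocation that is envy-free up to one item is NP-hard when the order of the agents is fixed. Their reduction also uses agents of low value to force cuts, but there the order is given and does not have to be derived. More recently, \citet{KawaseRoSa26} showed that finding an unconstrained contiguous $\varepsilon$-envy-free allocation of a cake is PPAD-complete for piecewise constant valuations and inverse-polynomial $\varepsilon$. They too link the agents along a cycle, in their case to equalize prices attached to the pieces. On the positive side, envy $1/3$ \citep{GoldbergHoSu20} and even $1/4+o(1)$ \citep{BarmanKu23} can be achieved in polynomial time when no constraint is imposed.

\section{Preliminaries}

There are $n$ agents, and the cake is $[0,1]$. Agent $i$ has a valuation $v_i$, obtained by integrating a non-negative density, with $v_i([0,1])=1$. The valuation is \emph{piecewise uniform} if the density equals one constant on finitely many intervals with rational endpoints, called \emph{blocks}, and is zero elsewhere.

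A \emph{contiguous allocation} consists of \emph{cuts} $x_1\le\dots\le x_{n-1}$ and a bijection between the agents and the $n$ resulting \emph{pieces}. The $k$th piece is $[x_{k-1},x_k]$, where $x_0$ and $x_n$ are the ends of the cake. All allocations in this paper are contiguous. Write $A_i$ for the piece of agent $i$. Her \emph{value} is $v_i(A_i)$, and her \emph{envy} is $\max_j v_i(A_j)-v_i(A_i)$. An allocation is \emph{$\varepsilon$-envy-free} if every agent has envy at most $\varepsilon$. The case $\varepsilon=0$ is exact envy-freeness.

We say that an interval \emph{is cut} if some cut lies in its interior. An interval that is not cut is contained in a single piece.

\section{Hardness for Constrained Cake Cutting}
\label{sec:hardness}

\begin{theorem}\label{thm:main}
Fix $0\le\varepsilon<1/25$ and an integer $r\ge1$. For each of the following constraints, it is NP-hard to decide whether some contiguous $\varepsilon$-envy-free allocation satisfies it:
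\begin{enumerate}
\item the leftmost piece goes to agent $1$;
\item the $r$ leftmost pieces go to agents $1,\dots,r$, in this order;
\item the pieces go to agents $1,\dots,n$, in this order;
\item some cut lies at a position given in the input;
\item the leftmost cut lies at a position given in the input;
\item cuts lie at $r$ positions given in the input.
\end{enumerate}
This holds even for piecewise uniform valuations with at most six blocks per agent and all numbers written in unary.
\end{theorem}

The idea is as follows. The cake alternates between \emph{cores}, one for each agent, and \emph{fences}. Each fence is worth $10$ to an agent called its guard, whereas the surroundings of her own core are worth at most $8$ to her. Once the guard is known to be at her core, her fence must be cut, and this cut confines the next agent to her core. In the end every fence holds exactly one cut, and the positions of these cuts within the fences encode a satisfying assignment.

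\subsection{Proof of Theorem~\ref{thm:main}}

Let $\varphi$ be a formula in conjunctive normal form with non-empty clauses, variables $y_1,\dots,y_p$, and $m\ge1$ occurrences of literals. We use $n=p+4+m$ agents. The last $m$ of them, $p+5,\dots,n$, are the \emph{literal agents}. They correspond to the occurrences, listed clause by clause, and $\ell_k$ denotes the literal of agent $k$.

\paragraph{Instance.}
For now we do not normalize: the cake starts at $0$, and every agent has density $1$ on her blocks. From left to right, the cake is
\[
C_1\;C_2\;F_2\;C_3\;F_3\;\cdots\;C_{n-1}\;F_{n-1}\;C_n .
\]
The \emph{core} $C_k$ is a block of length $6$ valued only by agent $k$. The \emph{fence} $F_k$ consists of two blocks of length $5$, its \emph{posts}, with a \emph{window} $W_k$ between them. The posts are valued only by the \emph{guard} of $F_k$, who is agent $k+2$ if $k<n-1$ and agent $1$ if $k=n-1$. The windows are filled as follows.
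\begin{itemize}
\item For each variable $y_j$, the window $W_{j+1}$ consists of two \emph{literal blocks} $B(y_j)$ and $B(\overline{y}_j)$, each of length $7$. The block $B(\ell)$ is valued by the literal agents $k$ with $\ell_k=\ell$.
\item If $k$ and $k+1$ are literal agents of the same clause, then $W_k$ consists of two blocks of length $1$, called \emph{tokens}. The \emph{left} token is valued only by agent $k+1$, and the \emph{right} token only by agent $k$.
\item Every other window is a single point.
\end{itemize}

Agent $1$ values only $C_1$ and the posts of $F_{n-1}$, and agent $2$ values only $C_2$. In general, the blocks of an agent $k\ge2$ appear in the following order, where any but the core may be absent (see Figure~\ref{fig:layout}):
\begin{equation}\label{eq:layout}
\begin{gathered}
\text{a literal block in one of } W_2,\dots,W_{k-4};\qquad \text{the two posts of } F_{k-2};\\
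\text{a token in } W_{k-1};\qquad \text{the core } C_k;\qquad \text{a token in } W_k .
\end{gathered}
\end{equation}
Thus every agent has at most six blocks, of total value at most $7+10+1+6+1=25$.

\begin{figure}[ht]
\centering\small
\setlength{\tabcolsep}{3.5pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|c|c|cc|c|cccc|c|cccc|}
 & $B(\ell_k)$ & $\cdots$ & \multicolumn{2}{c|}{$F_{k-2}$} & $C_{k-1}$ & \multicolumn{4}{c|}{$F_{k-1}$} & $C_k$ & \multicolumn{4}{c|}{$F_k$}\\ \hline
length & $7$ & & $5$ & $5$ & $6$ & $5$ & $1$ & $1$ & $5$ & $6$ & $5$ & $1$ & $1$ & $5$\\
valued by & $\boldsymbol{k},\dots$ & & $\boldsymbol{k}$ & $\boldsymbol{k}$ & $k{-}1$ & $k{+}1$ & $\boldsymbol{k}$ & $k{-}1$ & $k{+}1$ & $\boldsymbol{k}$ & $k{+}2$ & $k{+}1$ & $\boldsymbol{k}$ & $k{+}2$
\end{tabular}
\caption{The six blocks of agent $k$, when agents $k-1$, $k$, $k+1$ form a clause.}
\label{fig:layout}
\end{figure}

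\paragraph{From an assignment to an allocation.}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then there is an envy-free allocation in the order $1,\dots,n$ with $x_1=6$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment, and in each clause \emph{select} one agent whose literal is true. Put $x_1=6$, between $C_1$ and $C_2$, and put $x_k$ in $W_k$ for $2\le k\le n-1$ as follows. In the window of a variable, cut the block of the true literal at distance $3$ from its left end. In a token window of a clause with selected agent $t$, cut at the right end of $W_k$ if $k<t$, and at the left end if $k\ge t$. In the other windows there is no choice. Give the $k$th piece to agent $k$.

Every agent gets her core, worth $6$. Every unselected literal agent also gets one of her tokens, for a total of $7$.

Now consider how an agent values the other pieces. Her two posts lie in different pieces. By~\eqref{eq:layout}, another agent's piece contains at most one of her tokens, and a piece meeting her literal block contains nothing else that she values. So a piece that misses her literal block is worth at most $5+1=6$ to her. A piece that meets it is worth at most $7$, and at most $4$ if she is selected. Hence nobody has any envy.
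\end{proof}

\paragraph{From an allocation to an assignment.}
In the next three lemmas, we consider an allocation in which every agent has envy less than $1$.

\begin{lemma}\label{lem:poor}
Every agent has value greater than $1$.
\end{lemma}

\begin{proof}
Let $P$ be the set of agents with value at most $1$. An agent in $P$ values every piece at less than $2$. The cuts therefore split her core, of length $6$, into at least four parts of positive length, and at least two of these parts are entire pieces. The owner of such a piece is either the agent herself or has value $0$, and so belongs to $P$. Different cores yield different pieces, and each agent owns just one piece. Hence $|P|\ge 2|P|$, and $P$ is empty.
\end{proof}

\begin{lemma}\label{lem:order}
If agent $1$ has the leftmost piece, then the pieces are allocated in the order $1,\dots,n$, and each fence $F_k$ contains exactly one cut, namely $x_k$.
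\end{lemma}

\begin{proof}
Let $a_k$ be the left endpoint of $F_k$. Agent $2$ gets some of $C_2$ by Lemma~\ref{lem:poor}, so $x_1<a_2$ and agent $1$ has value at most $6$. We prove the following for $k=n,n-1,\dots,3$ in turn:
\begin{center}
\emph{$F_{k-1}$ is cut, $x_{k-1}>a_{k-1}$, and agent $k$ owns the $k$th piece and has value at most $8$.}
\end{center}
The guard of $F_{k-1}$ is agent $1$ if $k=n$, and agent $k+1$ otherwise. In both cases we already know that her value is at most $8$. She values $F_{k-1}$ at $10$, so $F_{k-1}$ is cut. This cut lies to the left of $x_k$, since $x_k>a_k$ if $k<n$, and $x_n$ is the end of the cake. It is thus one of $x_1,\dots,x_{k-1}$, which gives $x_{k-1}>a_{k-1}$.

So the $k$th piece lies to the right of $a_{k-1}$. By~\eqref{eq:layout}, this part of the cake is worth at most $1$ to each of the agents $2,\dots,k-1$, and by Lemma~\ref{lem:poor} none of them owns the piece. Agents $1$ and $k+1,\dots,n$ own other pieces. The owner is therefore agent $k$. To the right of $a_{k-1}$ she values only her core and at most two tokens, so her value is at most $8$. This completes the induction.

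The second piece is left for agent $2$. Finally, the $n-2$ disjoint fences are all cut, and only the $n-2$ cuts $x_2\le\dots\le x_{n-1}$ are available for them. So $F_k$ contains $x_k$ and no other cut.
\end{proof}

\begin{lemma}\label{lem:no}
If agent $1$ has the leftmost piece, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order}, at most one of $B(y_j)$ and $B(\overline{y}_j)$ is cut for each $j$. Hence there is an assignment that makes $\ell$ true whenever $B(\ell)$ is cut.

Consider a clause with $s$ agents, and thus $s-1$ token windows. In such a window $W_k$, agent $k$ gets positive value only if $x_k$ is to the right of the midpoint, and agent $k+1$ only if $x_k$ is to the left of it. So some agent $k$ of the clause gets nothing from her tokens. Her piece starts in $F_{k-1}$, so by~\eqref{eq:layout} her value is at most $6$. She values $B(\ell_k)$ at $7$ and has envy less than $1$, so $B(\ell_k)$ is cut. Thus $\ell_k$ is true and the clause is satisfied.
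\end{proof}

\paragraph{The six constraints.}
We may assume that $y_1,\dots,y_{r-1}$ are dummy variables that occur in no clause. Setting them to true makes the first $r$ cuts in Lemma~\ref{lem:yes} independent of the satisfying assignment. We prescribe these $r$ positions in constraint~6, and the position $6$ in constraints~4 and~5. If $\varphi$ is satisfiable, the envy-free allocation of Lemma~\ref{lem:yes} then meets all six constraints at once.

Conversely, suppose that an allocation with all envies less than $1$ meets one of the constraints. Then agent $1$ has the leftmost piece. For constraints 1--3 this is explicit. For constraints 4--6 there is a cut at position $6$, so the leftmost piece lies in $C_1$, and by Lemma~\ref{lem:poor} it belongs to agent $1$. By Lemma~\ref{lem:no}, $\varphi$ is satisfiable.

It remains to rescale the cake and the prescribed positions to $[0,1]$, and to normalize each valuation. The cake has length $O(n)$ and all blocks have integer endpoints, so the resulting piecewise uniform instance can be written in unary in polynomial time. Envy-free allocations remain envy-free. Since every total value was at most $25$, an $\varepsilon$-envy-free allocation of the normalized instance has envy at most $25\varepsilon<1$ in the original units. This proves Theorem~\ref{thm:main}.\qed

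\begin{remark*}
If we allow seven blocks per agent, the theorem holds even when the blocks of different agents do not overlap. Replace $B(\ell)$ by a run of private blocks of length $3$, one for each agent with literal $\ell$, followed by a run of private blocks of length $4$, one for each of the same agents. In Lemma~\ref{lem:yes}, cut between the two runs. These agents still value $B(\ell)$ at $7$, and the cut still splits this value into $3$ and $4$, so the proof is unchanged.
\end{remark*}

\section{Conclusion}

We have derived the NP-hardness of constrained contiguous envy-free cake cutting for piecewise uniform valuations from one repeating pattern and one induction. The constant $1/25$ comes from block lengths chosen to keep the arithmetic simple, and we do not claim that it is optimal. It would be interesting to determine, for each constraint, how much envy must be tolerated before the problem becomes tractable.

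\end{document}
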